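\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\grad}{grad}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[1]{\left\langle{#1}\right\rangle}
\newcommand{\DY}{\mathrm{DY}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{A Short Proof of the Global Convergence of Hybrid Riemannian Conjugate Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global convergence theorem of Sakai and Iiduka for hybrid Riemannian conjugate gradient methods.
The idea is to project the search direction orthogonally to the gradient.
This bounds the sine of the angle between the two by the ratio of two consecutive slopes of the objective function, and the product of these ratios telescopes.
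The proof covers the whole parameter range of the theorem, including negative parameters, and it works under the ordinary Wolfe conditions as well as the strong ones.
\end{abstract}

\section{Introduction}
This paper is concerned with the convergence analysis of nonlinear conjugate gradient methods. These methods descend from the linear solver of Hestenes and Stiefel \cite{hestenes1952}, which Fletcher and Reeves \cite{fletcher1964} adapted to general objective functions. Wolfe \cite{wolfe1969} and Zoutendijk \cite{zoutendijk1970} related the convergence of a line search method to the angles between its search directions and the negative gradients. Powell \cite{powell1977} studied how these angles evolve in conjugate gradient methods with exact line searches. In \cite{dai1999}, Dai and Yuan found a parameter for which the Wolfe conditions suffice for global convergence. In \cite{dai2001}, they extended this result to an interval of multiples of their parameter, and thereby to hybrids with the Hestenes-Stiefel method. The survey \cite{hager2006} describes these developments.

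On a Riemannian manifold, the iteration is formulated by means of a retraction and a vector transport \cite{absil2008}. Ring and Wirth \cite{ring2012} carried Zoutendijk's theorem over to this setting. Sato and Iwai \cite{sato2015} rescaled the transported direction so that its length cannot grow, and Sato \cite{sato2016} used this device to prove convergence of the Riemannian Dai-Yuan method under the Wolfe conditions. Sakai and Iiduka \cite[Theorem 3.2]{sakai2020} then treated the whole interval of \cite{dai2001} under the strong Wolfe conditions. Later work includes a second hybrid method \cite{sakai2021} and a framework that allows more general transports \cite{sato2022}.

The proof in \cite{sakai2020} follows \cite{dai2001}. It controls the parameter through three auxiliary sequences, expands the squared norm of the search direction, completes a square, solves the resulting recursion, and reaches a contradiction by comparison with the harmonic series. A squared-norm recursion and the harmonic series also underlie \cite[Theorem 4.2]{sato2016}, \cite[Theorem 3.3]{sakai2021}, and the recent analysis of Lucambio P\'erez and Prudente \cite[Theorem 4.3]{lucambio2026} for vector optimization.

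In this paper, we prove the theorem of Sakai and Iiduka without these computations (Theorem \ref{thm:main}). One chain of inequalities gives both the descent property and a bound on the parameter. One orthogonal projection turns this bound into
\begin{align*}
\sin\theta_k\leq\frac{h_k}{h_{k-1}},
\end{align*}
where $\theta_k$ is the angle between the $k$-th search direction and the negative gradient, and $h_k$ is the downward slope of the objective function in that direction. Multiplying these inequalities and applying Zoutendijk's theorem, whose short proof we include, gives the result. The argument also shows that the strong Wolfe conditions assumed in \cite{sakai2020} can be relaxed to the Wolfe conditions.

Section \ref{sec:RCG} fixes the setting and notation. Section \ref{sec:main} states the hybrid method and proves the theorem. Section \ref{sec:compare} compares the proof with earlier ones and identifies what it borrows from them. Section \ref{sec:conclude} gives a brief conclusion.

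\section{Riemannian Conjugate Gradient Methods}\label{sec:RCG}
In Euclidean space, a conjugate gradient method moves from $x_k$ to $x_k+\alpha_k\eta_k$ along the direction $\eta_k=-\nabla f(x_k)+\beta_k\eta_{k-1}$. We recall how these two formulas are interpreted on a manifold.

Let $M$ be a Riemannian manifold with tangent spaces $T_xM$ and tangent bundle $TM$. We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the metric and its norm, omitting the base point, and $\grad f$ for the Riemannian gradient.

\begin{problem}
Given a smooth function $f:M\to\real$, minimize $f(x)$ over $x\in M$.
\end{problem}

\begin{definition}[Retraction]
A retraction is a smooth map $R:TM\to M$ whose restriction $R_x$ to each $T_xM$ satisfies $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}_{T_xM}$.
\end{definition}

Fix a retraction $R$ and a point $x_0\in M$, and write $g_k:=\grad f(x_k)$. With step sizes $\alpha_k>0$ and parameters $\beta_k\in\real$, the Riemannian conjugate gradient method is
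\begin{align}\label{eq:CG}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \eta_0=-g_0,\qquad \eta_k=-g_k+\beta_kv_k\quad(k\geq1),
\end{align}
where $v_k\in T_{x_k}M$ is obtained from $\eta_{k-1}$ as follows.

\begin{definition}[Scaled vector transport \cite{sato2015}]
For $k\geq1$, let
\begin{align*}
w_k:=\mathrm{D}R_{x_{k-1}}(\alpha_{k-1}\eta_{k-1})[\eta_{k-1}],\qquad v_k:=s_kw_k,
\end{align*}
where $s_k:=1$ if $\norm{w_k}\leq\norm{\eta_{k-1}}$, and $s_k:=\norm{\eta_{k-1}}/\norm{w_k}$ otherwise.
\end{definition}

All we need to know about the scaling is that
\begin{align}\label{eq:scaled}
0<s_k\leq1\qquad\text{and}\qquad\norm{v_k}\leq\norm{\eta_{k-1}}.
\end{align}
If some $g_k$ vanishes, the method stops at a stationary point and there is nothing to prove. We therefore assume throughout that $g_k\neq0$ for all $k$.

Put $d_k:=-\ip{g_k,\eta_k}$, and call $\eta_k$ a descent direction if $d_k>0$. In that case, let $\theta_k\in[0,\pi/2)$ be the angle between $\eta_k$ and $-g_k$, and define the slope
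\begin{align*}
h_k:=\frac{d_k}{\norm{\eta_k}}=\norm{g_k}\cos\theta_k>0.
\end{align*}
Given constants $0<c_1<c_2<1$, the Wolfe conditions on $\alpha_k$ are
\begin{align}
f(x_k)-f(x_{k+1})&\geq c_1\alpha_kd_k,\label{eq:Armijo}\\
\ip{g_{k+1},w_{k+1}}&\geq-c_2d_k.\label{eq:Wolfe}
\end{align}
The strong Wolfe conditions consist of \eqref{eq:Armijo} and $|\ip{g_{k+1},w_{k+1}}|\leq c_2|d_k|$. They imply \eqref{eq:Wolfe} whenever $d_k>0$, and we will use \eqref{eq:Wolfe} only in that case.

\section{The Hybrid Method and Its Global Convergence Analysis}\label{sec:main}
\subsection{Hybrid Riemannian conjugate gradient method}
The Riemannian Dai-Yuan parameter \cite{sato2016} is
\begin{align}\label{eq:DY}
\beta_k^{\DY}:=\frac{\norm{g_k}^2}{d_{k-1}+\ip{g_k,v_k}}.
\end{align}
The hybrid method of \cite{sakai2020} is the iteration \eqref{eq:CG} with any parameters of the form
\begin{align}\label{eq:range}
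\beta_k=r_k\beta_k^{\DY},\qquad-\sigma\leq r_k\leq1,\qquad\sigma:=\frac{1-c_2}{1+c_2}.
\end{align}
The proof below shows that the denominator in \eqref{eq:DY} is positive. In particular, \eqref{eq:range} includes the two truncations
\begin{align*}
\max\{0,\min\{\beta_k^{\DY},\beta_k^{\HS}\}\}\qquad\text{and}\qquad
\max\{-\sigma\beta_k^{\DY},\min\{\beta_k^{\DY},\beta_k^{\HS}\}\}
\end{align*}
of the Hestenes-Stiefel parameter $\beta_k^{\HS}$, whatever its value may be.

The two bounds on $r_k$ can be written as the single inequality
\begin{align}\label{eq:r}
|r_k|\leq1-c_2(1-r_k).
\end{align}
Indeed, $r_k\leq1-c_2(1-r_k)$ says that $r_k\leq1$, and $-r_k\leq1-c_2(1-r_k)$ says that $r_k\geq-\sigma$.

\subsection{Global convergence analysis}
We begin with Zoutendijk's theorem and its standard proof.

\begin{theorem}[Zoutendijk; see \cite{ring2012}]\label{thm:Z}
Let $f:M\to\real$ be smooth and bounded below, and suppose that, for some $L>0$,
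\begin{align}\label{eq:Lip}
|\mathrm{D}(f\circ R_x)(t\eta)[\eta]-\mathrm{D}(f\circ R_x)(0_x)[\eta]|\leq Lt
\end{align}
for all $x\in M$, all unit vectors $\eta\in T_xM$, and all $t\geq0$. If every $\eta_k$ is a descent direction and every $\alpha_k$ satisfies \eqref{eq:Armijo} and \eqref{eq:Wolfe}, then $\sum_{k=0}^\infty h_k^2<\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:Wolfe}, and by \eqref{eq:Lip} with $\eta=\eta_k/\norm{\eta_k}$ and $t=\alpha_k\norm{\eta_k}$,
\begin{align*}
(1-c_2)d_k\leq\ip{g_{k+1},w_{k+1}}-\ip{g_k,\eta_k}\leq L\alpha_k\norm{\eta_k}^2.
\end{align*}
Hence \eqref{eq:Armijo} gives $f(x_k)-f(x_{k+1})\geq c_1(1-c_2)h_k^2/L$. Since $f$ is bounded below, summing over $k$ proves the claim.
\end{proof}

With the strong Wolfe conditions, the next statement is \cite[Theorem 3.2]{sakai2020}.

\begin{theorem}\label{thm:main}
Let $f:M\to\real$ be smooth and bounded below, and let it satisfy \eqref{eq:Lip}. Let $\{x_k\}$ be generated by \eqref{eq:CG} with parameters as in \eqref{eq:range} and step sizes satisfying the Wolfe or the strong Wolfe conditions. Then every $\eta_k$ is a descent direction, and
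\begin{align*}
\liminf_{k\to\infty}\norm{\grad f(x_k)}=0.
\end{align*}
\end{theorem}

The plan is to read the equation $\eta_k=-g_k+\beta_kv_k$ first along $g_k$ and then orthogonally to $g_k$. The first reading bounds $|\beta_k|$ from above and the second bounds it from below. Eliminating $|\beta_k|$ leaves an inequality that telescopes.

\begin{proof}
\emph{Along the gradient.} We have $d_0=\norm{g_0}^2>0$. Suppose that $d_{k-1}>0$. Then \eqref{eq:Wolfe} and $0<s_k\leq1$ give $\ip{g_k,v_k}\geq-c_2d_{k-1}$, so $\beta_k^{\DY}$ is well defined and positive. Using \eqref{eq:DY}, $1-r_k\geq0$, and \eqref{eq:r} in turn, we get
\begin{align}\label{eq:along}
\begin{split}
d_k=\norm{g_k}^2-\beta_k\ip{g_k,v_k}
&=\beta_k^{\DY}\bigl(d_{k-1}+(1-r_k)\ip{g_k,v_k}\bigr)\\
&\geq\beta_k^{\DY}\bigl(1-c_2(1-r_k)\bigr)d_{k-1}\geq|\beta_k|\,d_{k-1}.
\end{split}
\end{align}
Thus $d_k>0$ if $\beta_k\neq0$, while $d_k=\norm{g_k}^2>0$ if $\beta_k=0$. By induction, every $\eta_k$ is a descent direction and \eqref{eq:along} holds for all $k\geq1$.

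\emph{Orthogonally to the gradient.} The vectors $\eta_k$ and $\beta_kv_k$ have the same component orthogonal to $g_k$. Its length is $\norm{\eta_k}\sin\theta_k$, and it is no longer than $\beta_kv_k$. Hence, by \eqref{eq:scaled} and \eqref{eq:along},
\begin{align}\label{eq:sine}
\sin\theta_k\leq|\beta_k|\frac{\norm{\eta_{k-1}}}{\norm{\eta_k}}\leq\frac{h_k}{h_{k-1}}.
\end{align}

\emph{Telescoping.} For $n>m\geq0$, repeated use of $1-a-b\leq(1-a)(1-b)$ for $a,b\geq0$, followed by \eqref{eq:sine}, gives
\begin{align*}
1-\sum_{k=m+1}^n\cos^2\theta_k\leq\prod_{k=m+1}^n\sin^2\theta_k\leq\frac{h_n^2}{h_m^2}.
\end{align*}
Theorem \ref{thm:Z} shows that $h_n\to0$, so $\sum_{k>m}\cos^2\theta_k\geq1$. Consequently,
\begin{align*}
\inf_{k>m}\norm{g_k}^2\leq\sum_{k>m}\norm{g_k}^2\cos^2\theta_k=\sum_{k>m}h_k^2.
\end{align*}
The right-hand side is the tail of a convergent series, so it tends to $0$ as $m\to\infty$.
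\end{proof}

\section{Comparison with Existing Analyses}\label{sec:compare}
\subsection{The steps that are removed}
Table \ref{tb:compare} sets the proof above beside that of \cite{sakai2020}. Both use Zoutendijk's theorem. The computations listed for \cite{sakai2020} in the last two rows occur even in the proof for the special case $r_k\equiv1$ \cite[Theorem 4.2]{sato2016}, so the present argument shortens that case too. Taking $M=\real^n$ and $R_x(\eta)=x+\eta$ gives a proof for the Euclidean methods of \cite{dai1999,dai2001} under \eqref{eq:Lip}.

\begin{table}[htbp]
\centering
\caption{Structure of the two proofs.\label{tb:compare}}
\small
\begin{tabular}{p{0.19\textwidth}||p{0.42\textwidth}|p{0.26\textwidth}}
\hline
 & Proof in \cite{sakai2020} & Present proof\\
\hline
Descent and size of $\beta_k$ & Three auxiliary quotients $l_k,\xi_k,\zeta_k$, and two estimates referred to (2.18) and (2.24) of \cite{dai2001} & The chain \eqref{eq:along}\\
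\hline
Control of $\eta_k$ & Expand $\norm{\eta_k}^2$, divide by $d_k^2$, substitute $\xi_k$ and $\zeta_k$, and complete a square & The projection \eqref{eq:sine}\\
\hline
Conclusion & Assume $\norm{g_k}\geq\gamma>0$, solve a recursion, and compare with the harmonic series & A telescoping product\\
\hline
\end{tabular}
\end{table}

\subsection{Relation to earlier ideas}
For $r_k=1$, \eqref{eq:along} is the identity $\beta_k^{\DY}=d_k/d_{k-1}$ of Dai and Yuan \cite{dai1999}. In general, its conclusion $|\beta_k|\leq d_k/d_{k-1}$ is the estimate $|\xi_k|\leq1$ of \cite{dai2001,sakai2020}, and ratio bounds of this kind are a common tool (see, e.g., \cite{lucambio2026}). Writing the parameter range as \eqref{eq:r} lets us obtain this bound and the descent property together.

Resolving the search direction along and orthogonally to the gradient is an idea used by Powell \cite{powell1977} for exact line searches in Euclidean space. There, $v_k$ is itself orthogonal to $g_k$, and \eqref{eq:sine} is an equality for the Fletcher-Reeves method. The observation used here is that the inequality survives inexact line searches, scaled transport, and negative parameters.

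Squaring $\sin\theta_k\leq h_k/h_{k-1}$ and substituting $\sin^2\theta_k=1-h_k^2/\norm{g_k}^2$ shows that it is equivalent to
\begin{align*}
\frac{1}{h_k^2}\leq\frac{1}{h_{k-1}^2}+\frac{1}{\norm{g_k}^2},
\end{align*}
which is the recursion of \cite{dai1999,dai2001,sato2016,sakai2020}. No quantitative information is therefore lost. The simplification comes from the form \eqref{eq:sine}, which can be read off the update formula and multiplied out directly. It yields $\sum_{k>m}\cos^2\theta_k\geq1$ for every $m$, that is, $\sum_k\cos^2\theta_k=\infty$. In other words, the hybrid method always meets the classical angle criterion for convergence \cite{wolfe1969,zoutendijk1970}.

\subsection{The line search}
In \cite{sakai2020}, the strong Wolfe conditions serve to bound $|\ip{g_k,v_k}|$ in the presence of scaling. Since $1-r_k\geq0$, the chain \eqref{eq:along} needs only the lower bound $\ip{g_k,v_k}\geq-c_2d_{k-1}$, and a negative lower bound is preserved under multiplication by $s_k\in(0,1]$. This last fact was used by Sato \cite[Proposition 4.1]{sato2016} for $r_k\equiv1$; see also \cite{sato2022} for Dai-Yuan-type and related hybrid parameters under Wolfe-type conditions.

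\section{Conclusion and Future Work}\label{sec:conclude}
We proved the global convergence theorem of Sakai and Iiduka, for its full parameter range and under the Wolfe conditions, from the inequality $\sin\theta_k\leq h_k/h_{k-1}$.

The last two steps of the proof apply to any descent method of the form \eqref{eq:CG} with Wolfe step sizes and $|\beta_k|\leq d_k/d_{k-1}$. Parameters bounded by the Fletcher-Reeves parameter, such as the hybrid in \cite{sakai2021}, need not satisfy this bound when the line search is inexact. It would be interesting to find an equally short geometric argument for them.

\end{document}
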